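# Systematic Generalization Needs a Second Visit: Realizability and Coverability Do Not Suffice for Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent trained on many environments should find what they share and ignore the rest. We study this problem when every environment is a small Markov decision process (MDP) and one unknown member of a function class $\mathcal F$ is the optimal value function of them all. Can the agent generalize from a number of episodes that is logarithmic in $|\mathcal F|$? The answer depends on whether it can play an environment twice. With two episodes per environment, a simple algorithm reaches any accuracy with a polynomial sample complexity. With one episode per environment, every algorithm needs $|\mathcal F|/\mathrm{polylog}|\mathcal F|$ episodes, even with two actions and even when all the environments are relabelings of one known MDP of size $\mathrm{polylog}|\mathcal F|$. The lower bound transfers to the standard setting of a single MDP. There it shows that $Q^*$-realizability and bounded coverability do not suffice for sample-efficient online reinforcement learning, which answers an open question in the theory of function approximation.

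## 1 Introduction

The promise of a causal approach to Reinforcement Learning (RL) is that the agent pays only for the structure that its environments share. Consider a robot that works in a different house every day. Each house is a small world, and a few features of what the robot sees determine how well it can do its job. Many other features reflect the accidents of one house. The cost of learning should depend only mildly on how many of those there are.

Mutti et al. (2023) formalize this goal as *systematic generalization* over an infinite *universe* of environments. They obtain a polynomial sample complexity, up to an error that grows with the environment-specific part of the dynamics. Their method relies on a generative model, so the agent can return to any state of a training environment at will. Our robot has no such tool, and it may never see the same house again. Is the ability to return a convenience of the analysis, or does generalization require it?

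The same question is open in the general theory of RL. Xie et al. (2023) introduced *coverability*, which measures the effective size of an MDP and is unaffected by variables that the agent cannot influence. They proved that coverable MDPs can be learned online with a Bellman complete function class. Amortila et al. (2024) replaced completeness with a class of density ratios, and asked whether it is enough for the class to contain the optimal value function $Q^*$. Mhammedi, Foster, and Rakhlin (2024) showed that it is enough if the agent can reset to visited states. To our knowledge, the online case has remained open.

This paper answers both questions. Its contributions are:

- **(c1)** A formulation of systematic generalization that puts no bound on how much the dynamics differ across environments (§3).
- **(c2)** An exponential lower bound when each environment is played once. Trying the candidate value functions one by one is optimal up to logarithmic factors (§4.1).
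- **(c3)** A polynomial upper bound, with no residual error term, when each environment is played twice (§4.2).
- **(c4)** An exponential lower bound for online RL in a single MDP under $Q^*$-realizability and coverability (§4.3).

The technical core is the construction behind (c2) and (c4), which we describe in §5. It produces false value functions that promise a constant return and deliver almost none. Yet they satisfy the Bellman equation exactly, conditionally on the whole history, except on histories that are exponentially unlikely unless the agent has singled out that function. Table 1 summarizes the results.

| Problem | Access | Assumption beyond $Q^*\in\mathcal F$ | Episodes |
|---|---|---|---|
| Coverable MDP | online | Bellman completeness | polynomial (Xie et al. 2023) |
| Coverable MDP | online | realizable density ratios | polynomial (Amortila et al. 2024) |
| Coverable MDP | resets | none | polynomial (Mhammedi et al. 2024) |
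| Coverable MDP | online | none | $\Omega(\lvert\mathcal F\rvert/H)$ (**Theorem 3**) |
| Universe | one visit | none | $\Omega(\lvert\mathcal F\rvert/H)$ (**Theorem 1**) |
| Universe | two visits | none | $\widetilde O(H^4S^2A^2\log\lvert\mathcal F\rvert/\epsilon^4)$ (**Theorem 2**) |

*Table 1. The polynomial bounds are logarithmic in the size of the function classes. In the lower bounds, all other parameters are polylogarithmic in $|\mathcal F|$.*

## 2 Preliminaries

We write $[a]=\{1,\dots,a\}$, and $\widetilde O$ hides logarithmic factors.

**Markov Decision Processes** An episodic MDP $\mathcal M$ has a finite state space, $A$ actions, a horizon $H$, an initial distribution, a transition model $P_{\mathcal M}$, and a known reward function $r(x,a)\in[0,1]$. States include the step index, and the total reward of an episode is at most $1$. We denote by $V^\pi_{\mathcal M}$ the expected return of a policy $\pi$ and by $V^*_{\mathcal M}$ its maximum. The optimal value function solves

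$$Q^*_{\mathcal M}(x,a)=r(x,a)+\mathbb E_{x'\sim P_{\mathcal M}(\cdot\mid x,a)}\max_{a'}Q^*_{\mathcal M}(x',a'),$$

where all value functions vanish after step $H$. The *occupancy* $\rho_h^{\mathcal M,\pi}(x,a)$ is the probability that $\pi$ takes action $a$ in state $x$ at step $h$. A state is *reachable* if some policy visits it with positive probability.

**Realizability and Coverability** The agent knows a finite class $\mathcal F$ of functions from state-action pairs to $[0,1]$. The class is *realizable* if it contains $Q^*_{\mathcal M}$. The *coverability* of $\mathcal M$ is

$$C_{\rm cov}=\max_{h\in[H]}\sum_{x,a}\max_\pi\rho_h^{\mathcal M,\pi}(x,a).$$

Equivalently, it is the smallest $C$ for which each step has a distribution $\nu_h$ with $\rho_h^{\mathcal M,\pi}\le C\nu_h$ for every policy $\pi$ (Xie et al. 2023).

## 3 Problem Formulation

A *universe* $\mathbb U$ is a probability distribution over MDPs, which we call *environments*. They share the state space, actions, horizon, and reward function. Their transition models and initial distributions may differ.

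**Definition 1 (Systematic Generalization).** After training on environments drawn from $\mathbb U$, the agent must output a policy $\widehat\pi$, possibly randomized and history-dependent, such that

$$\mathbb E_{\mathcal M\sim\mathbb U}\big[V^*_{\mathcal M}-V^{\widehat\pi}_{\mathcal M}\big]\le\epsilon .$$

Mutti et al. (2023) ask for a guarantee in every environment and for every reward. Definition 1 fixes the reward and averages over environments. Our lower bound therefore applies to the stronger requirement too, while our upper bound concerns Definition 1 only.

### 3.1 Shared Structure of the Optimal Value

We assume that one rule, valid throughout the universe, maps the features of a state to its optimal value.

**Assumption 1 (Value invariance).** There is $f^*\in\mathcal F$ that equals $Q^*_{\mathcal M}$ on the reachable states of every environment $\mathcal M$.

This holds, for instance, when some causal features evolve autonomously under a shared model and determine the reward, and $\mathcal F$ contains the resulting value function. The other features can then follow arbitrary environment-specific dynamics.

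We also assume that each environment is small, although the common state space can be huge.

**Assumption 2 ($S$-smallness).** Every environment has at most $S$ reachable states at each step.

### 3.2 Access to the Training Environments

With **one visit**, each episode takes place in a new environment drawn independently from $\mathbb U$. With **two visits**, the agent plays two independent episodes in each environment that is drawn. In both cases it observes the full state, starts from the initial distribution, and has no generative model.

## 4 Sample Complexity Analysis

We first treat one visit (§4.1), then two visits (§4.2), and finally a single MDP (§4.3). All the proofs are in Appendix A.

### 4.1 Sample Complexity of Systematic Generalization with One Visit

**Theorem 1.** *Let $k\ge2$ and $d=2^k$. There are a class $\mathcal F$ of size $d$ and universes $\mathbb U_1,\dots,\mathbb U_d$ that satisfy Assumptions 1 and 2 with*

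$$A=2,\qquad H=O(k^3\log k),\qquad S=O(k^{21}),$$

*and have the following properties.*

1. *On their reachable states, all the environments of all the universes are isomorphic to one known MDP, whose optimal value exceeds $2/3$.*
2. *For every learner that plays $K$ episodes with one visit, there is $j\in[d]$ such that its output in $\mathbb U_j$ satisfies*

$$\mathbb E\big[V^{\widehat\pi}_{\mathcal M}\big]\le\frac{(K+1)H}{d}.$$

*The expectation is over training and over $\mathcal M\sim\mathbb U_j$.*

An expected sub-optimality of $1/2$ thus requires

$$K\ge\frac{|\mathcal F|}{6H}-1=2^{\Omega((H/\log H)^{1/3})}.$$

Conversely, $\widetilde O(|\mathcal F|/\epsilon^2)$ episodes suffice to evaluate the greedy policy of every $f\in\mathcal F$, so the dependence on $|\mathcal F|$ is tight up to logarithmic factors.

In the hard universes, the state carries $d$ candidate features, and each function in $\mathcal F$ reads one of them. One feature is causal and behaves in the same way in every environment. The others are environment-specific functions of the agent's last move. The agent only has to find out which feature is the causal one.

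### 4.2 Sample Complexity of Systematic Generalization with Two Visits

Two episodes in a small environment often pass through the same state. When they do, they provide independent transitions from it, and the product of the two Bellman residuals is an unbiased estimate of the squared Bellman error. This is double sampling (Baird 1995). Algorithm 1 follows the optimistic scheme of Mhammedi et al. (2024), with chance collisions in place of resets. We write

$$\Delta(f;x,a,x')=f(x,a)-r(x,a)-\max_{a'}f(x',a').$$

> **Algorithm 1: Value Estimation from Paired Episodes**
>
> **Input:** class $\mathcal F$, number of rounds $K$, confidence $\delta$.
>
> 1. Let $\iota=\ln(4KH|\mathcal F|/\delta)$ and $\beta=\sqrt{32K\iota}$.
> 2. Observe the initial states of $K$ new environments. Let $\widehat I(f)$ be the average of $\max_a f(x_1,a)$ over them.
> 3. For $i=1,\dots,K$:
>    - Choose $f_i$ to maximize $\widehat I(f)$ subject to $\sum_{i'<i}W_{i',h}(f)\le\beta$ for all $h$. If no function qualifies, choose any.
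>    - Let $\pi_i$ be a deterministic greedy policy for $f_i$.
>    - Run $\pi_i$ twice in a new environment, obtaining $(x_h,a_h)_h$ and $(\tilde x_h,\tilde a_h)_h$.
>    - Set $W_{i,h}(f)=\mathbf 1\{x_h=\tilde x_h\}\,\Delta(f;x_h,a_h,x_{h+1})\,\Delta(f;\tilde x_h,\tilde a_h,\tilde x_{h+1})$.
>
> **Output:** the uniform mixture of $\pi_1,\dots,\pi_K$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies Definition 1 after $3K$ episodes, where*

$$K=\widetilde O\big(H^4S^2A^2\log(|\mathcal F|/\delta)\big/\epsilon^4\big).$$

On the universes of Theorem 1, a second visit lowers the sample complexity from $d/\mathrm{polylog}(d)$ to $\mathrm{polylog}(d)$. The guarantee is statistical, since the algorithm enumerates $\mathcal F$.

### 4.3 Sample Complexity of Online RL in a Coverable MDP

A finite universe can be viewed as one MDP whose initial state selects the environment. The agent cannot influence that selection, so this MDP has coverability at most $SA$.

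**Theorem 3.** *Let $k\ge2$ and $d=2^k$. There are a class $\mathcal F$ of size $d$ and a family of MDPs with two actions, a known reward, and horizon $H=O(k^3\log k)$, such that every member satisfies*

$$Q^*\in\mathcal F,\qquad C_{\rm cov}=O(k^{21}),\qquad V^*>2/3 .$$

*For every online learner that plays $K$ episodes, some member of the family has $\mathbb E[V^{\widehat\pi}]\le2(K+1)H/d$.*

*Consequently, no online algorithm finds a near-optimal policy from $\mathrm{poly}(C_{\rm cov},H,A,\log|\mathcal F|,1/\epsilon)$ episodes under realizability alone.*

With resets to visited states, such a polynomial bound is achievable under the same assumptions (Mhammedi et al. 2024). Theorem 3 shows that resets give a superpolynomial advantage in this setting. It also shows that the additional assumptions of Xie et al. (2023) and Amortila et al. (2024) cannot simply be dropped.

Our construction needs coverability to grow polynomially with the horizon. We do not know whether constant coverability makes the problem tractable, or whether the exponent $1/3$ in §4.1 can be improved.

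## 5 The Hard Universes

The starting point is a combination lock whose combination is displayed by the causal feature. Every other feature displays a false combination. To keep the environment small, a false feature can depend only on the last action, so it cannot remember whether the agent has made a mistake. It must promise a high value to anyone who lands on one of its good nodes. These promises are never paid, so they have to fade over time. The difficulty is to make them fade without a detectable Bellman error.

We do this through size bias. The number $m$ of good nodes is hidden. Usually $m=1$, and the promised value then falls. Occasionally $m$ is large, and the value can rise. An agent that has *stumbled* onto a good node has evidence that $m$ is large, and we choose the law of $m$ so that the expected change is exactly zero for every such agent.

We describe the construction with $n$ actions and reduce them to two in the proof of Theorem 1.

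### 5.1 Labels and Their Values

Fix $k\ge2$ and set

$$J=12k^2,\qquad T=Jk,\qquad B=10k^3+2,\qquad\gamma=1-\frac1{12k}.$$

Let $n=O(k^5)$ be the smallest power of two with $n-1\ge48k^2B$. There are $T$ *layers* of $n$ *nodes* each, grouped into $J$ *stages* of $k$ consecutive layers. The agent starts at node $1$ of layer $1$, and action $a\in[n]$ moves it to node $a$ of the next layer.

For a layer $t$ in stage $\ell$, let $c_t=\frac23\gamma^{\ell-1}$. Define

$$z_T=0,\qquad z_t=z_{t+1}+\frac{2B}{n-1}\,(c_{t+1}-z_{t+1}).$$

A *label* is a triple $y=(u,\tau,b)$ with a *level* $u\in\{0,\dots,k\}$, a *type* $\tau$, and a *pointer* $b\in[n]$. Let $e_u=(u+1)/(4k)\le1/2$. The table gives the value of each type and the number of nodes of that type when the hidden parameter is $m\in[B-1]$.

| Type $\tau$ | Value $v_t(u,\tau)$ | Number of nodes $N_m(\tau)$ |
|---|---|---|
| hi | $c_t(1+e_u)$ | $m$ |
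| mid | $c_t$ | $2(B-m)$ |
| lo | $c_t(1-e_u)$ | $m$ |
| bg (background) | $z_t$ | $n-2B$ |

The total value of a layer depends on neither $m$ nor $u$:

$$\Sigma_t:=\sum_\tau N_m(\tau)\,v_t(u,\tau)=2Bc_t+(n-2B)z_t.\tag{1}$$

For $t<T$, let $g_t(y)=v_t(u,\tau)$ if $\tau\ne\mathrm{bg}$, and $g_t(y)=z_{t+1}$ if $\tau=\mathrm{bg}$. The action values that a label announces are

$$q_t(y,a)=\begin{cases}g_t(y)&\text{if }a=b,\\[4pt]\dfrac{\Sigma_{t+1}-g_t(y)}{n-1}&\text{if }a\ne b,\end{cases}\qquad\qquad q_T(y,a)=v_T(u,\tau).\tag{2}$$

### 5.2 A Random Labeling

Each stage has a hidden index $i\in\{-k,\dots,k\}$, which sets $m_i=1+10ki^2\le B-1$. It also sets the level of the next stage:

$$U(u,i)=\begin{cases}u+1&\text{if $i$ is odd},\\0&\text{if $i$ is even}.\end{cases}$$

For $u<k$, the value of the type hi changes between the two stages by $c_tD(u,i)$, where

$$D(u,i)=\gamma\,(1+e_{U(u,i)})-(1+e_u).$$

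At level $u<k$, the hidden index has the distribution

$$p_u(i)\ \propto\ \binom{2k}{k+i}\frac{1}{m_i\,|D(u,i)|}.\tag{3}$$

At level $k$, we let $p_k$ be the point mass at $0$.

A *random labeling* $\lambda$ gives a label $\lambda_t(\sigma)$ to every node $\sigma$ of every layer $t$, in three steps.

1. **Levels.** Start from $u_1=0$. For each stage $\ell$, draw $i_\ell\sim p_{u_\ell}$ and set $u_{\ell+1}=U(u_\ell,i_\ell)$. All the nodes of stage $\ell$ have level $u_\ell$.
2. **Types.** Independently for each layer of stage $\ell$, assign the types uniformly at random with counts $N_{m_{i_\ell}}$. In layer $1$, draw the assignment uniformly among those that give node $1$ the type hi.
3. **Pointers.** Independently for each node of a layer $t<T$, draw a *target type* from the distribution $\kappa$ below. Point to a uniformly random node of that type in layer $t+1$. In layer $T$, pointers are uniform on $[n]$.

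The target type is the node's own type $\tau$, with one exception. If $t$ ends a stage and $\tau\in\{\mathrm{mid},\mathrm{lo}\}$, then

$$\kappa(\mathrm{hi})=\frac{v_t(u,\tau)-z_{t+1}}{v_{t+1}(u',\mathrm{hi})-z_{t+1}},\qquad\kappa(\mathrm{bg})=1-\kappa(\mathrm{hi}),\tag{4}$$

where $u$ and $u'$ are the levels of layers $t$ and $t+1$.

**Lemma 1.** *The random labeling is well defined. Moreover:*

*(a) $q_t(y,a)\in[0,1]$ and $\max_aq_t(y,a)=v_t(u,\tau)$.*

*(b) $D(u,i)>0$ for odd $i$, and $D(u,i)<0$ for even $i$.*

*(c) Under every $p_u$, the index is odd with probability at most $1/2$.*

### 5.3 The Core MDP

Fix a sequence of actions $a_1,a_2,\dots$, and let $y_1,y_2,\dots$ be the labels that a random labeling shows along it. We denote their types by $\tau_t$ and their pointers by $b_t$. This process is not Markov, because past labels carry information about the hidden index. A small memory captures that information.

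For a layer $t$ in a stage that begins at layer $t_0$, the *memory* $\omega_t$ records three things.

- If $t_0>1$, it records the level and type at $t_0-1$, the type at $t_0$, and whether $a_{t_0-1}=b_{t_0-1}$.
- It keeps four counters over the layers $t'\in(t_0,t]$ with $a_{t'-1}\ne b_{t'-1}$. They count those with $\tau_{t'}\in\{\mathrm{hi},\mathrm{lo}\}$ and those with $\tau_{t'}=\mathrm{mid}$, each split according to whether $\tau_{t'}=\tau_{t'-1}$.
- It records whether $\tau_{t_0}=\dots=\tau_t=\mathrm{hi}$.

Let $s_t=(\sigma_t,y_t,\omega_t)$, where $\sigma_t$ is the current node.

**Lemma 2.** *The state $s_t$ takes $O(k^{16})$ values. There are kernels $P_t$ such that, for every fixed action sequence, the law of $s_{t+1}$ given $y_1,\dots,y_t$ is $P_t(\cdot\mid s_t,a_t)$.*

We call $s_t$ *exceptional* if $t$ ends a stage and either the level is $k$ or all the types seen in that stage were hi. We call $s_t$ *terminal* if it is exceptional or $t=T$.

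The *core MDP* has horizon $T+1$. Its states are the values of $s_t$ that have positive probability under some action sequence, together with the states **win** and **lose**. It starts from the law of $s_1$ and moves from non-terminal states according to $P_t$. From a terminal state, action $a$ leads to **win** with probability $q_t(y_t,a)$ and to **lose** otherwise. The state **win** pays reward $1$ and leads to **lose**, which is absorbing. There are no other rewards.

The next lemma is the key step. The dynamics depend on the memory, but the optimal value does not.

**Lemma 3.** *In the core MDP, $Q^*(s_t,a)=q_t(y_t,a)$. In particular, $V^*>2/3$.*

### 5.4 The Environments

Let $S_0=O(k^{16})$ bound the number of core states per layer. An environment of $\mathbb U_j$ is drawn by choosing, all independently:

- a random labeling $\lambda^{j'}$ for each $j'\in[d]\setminus\{j\}$;
- for each layer $t$, a uniformly random injection $\mathrm{name}_t$ from its core states into $[S_0]$.

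The environment runs the core MDP. It displays **win** and **lose** as they are, and it displays a core state $s=(\sigma,y,\omega)$ of layer $t$ as

$$x=\big(t,\ \sigma,\ \mathrm{name}_t(s),\ y^1,\dots,y^d\big),\qquad y^j=y,\qquad y^{j'}=\lambda^{j'}_t(\sigma)\ \text{ for }j'\neq j.$$

The name makes the display injective, so the environment is a fully observed MDP. The function class is $\mathcal F=\{f_1,\dots,f_d\}$, where

$$f_j(x,a)=q_t(y^j,a),\qquad f_j(\mathbf{win},a)=1,\qquad f_j(\mathbf{lose},a)=0.$$

A vector $x$ that displays no core state is unreachable. For completeness, we let it lead to **win** with probability $f_j(x,a)$ and to **lose** otherwise. By Lemma 3, every environment of $\mathbb U_j$ has $Q^*=f_j$ at every state.

It remains to see that an agent can drive only a few labelings into an exceptional state during one episode.

**Lemma 4.** *Draw $d=2^k$ independent random labelings, and choose an action sequence that may depend on all of them. The expected number of labelings that reach an exceptional state along it is at most $J(k\ln n+3)$.*

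## 6 Related Work

**Causal RL and Generalization** We take the notions of universe and systematic generalization from Mutti et al. (2023). They learn a transition model and assume that the environment-specific factors are weak. Our hard universes violate that assumption, so Theorem 1 does not conflict with their guarantee. Zhang et al. (2020) seek invariant state abstractions across environments, and Malik, Li, and Ravikumar (2021) give conditions under which generalization is or is not tractable. For factored MDPs of unknown structure, Rosenberg and Mansour (2021) obtain online guarantees that are polynomial in the number of features. Our question is when that dependence can be logarithmic.

**Lower Bounds under Realizability** Without structural assumptions, realizability is known to be insufficient (Krishnamurthy, Agarwal, and Langford 2016). This remains true for linear classes (Weisz, Amortila, and Szepesvári 2021; Wang, Wang, and Kakade 2021), and we borrow the geometric decay of values from these two works. Their instances let the agent steer among exponentially many states or actions, which bounded coverability forbids. Jia et al. (2023) and Krishnamurthy, Li, and Sekhari (2025) prove lower bounds under coverage conditions for learning with a policy class, where no class containing $Q^*$ is given.

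**Offline RL** Chen and Jiang (2019) conjectured that realizability and data coverage do not suffice offline, and Foster et al. (2022) proved it. Jia et al. (2024) proved a lower bound for policy evaluation from trajectory data. Hiding a latent state behind random names is a device from this line of work. In those results the adversary picks the data distribution, whereas Theorem 3 must hold against every adaptive way of collecting data.

**Exogenous Noise** The MDPs of Theorem 3 are exogenous block MDPs (Efroni et al. 2022), with the identity of the environment as the exogenous variable. Work on that model usually assumes a class containing a decoder of the entire endogenous state. Our class reveals the label but not the memory, so Theorem 3 does not apply under that stronger assumption.

**Moment Matching** The distribution (3) is a moment-matching prior of the kind used in lower bounds for support size estimation (Wu and Yang 2019). Alternating binomial weights on perfect squares also appear in the dual polynomial of Špalek (2008). What is new here is their use, through size bias, to cancel a Bellman error.

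## Appendix A: Proofs

### Proofs of Section 5

**Proof of Lemma 1.** We first show that, for $t<T$,

$$0\le z_{t+1}\le z_t\le c_t/2.\tag{5}$$

Suppose that $0\le z_{t'}\le c_{t'}/2$ for all $t'>t$, which is true for $t=T-1$. The recursion then gives $z_t\ge z_{t+1}$. Unrolling it gives

$$z_t\le\frac{2B}{n-1}\sum_{t'>t}c_{t'}\le\frac1{24k^2}\cdot\frac{k\,c_t}{1-\gamma}=\frac{c_t}2 .$$

So (5) follows by backward induction.

Next we check that (4) defines a probability. Since $\gamma(1+e_0)=1+\frac1{6k}-\frac1{48k^2}\ge1$, the quantities in (4) satisfy

$$z_{t+1}\le c_t/2\le v_t(u,\tau)\le c_t\le\gamma c_t(1+e_0)\le v_{t+1}(u',\mathrm{hi}).$$

Every count $N_m(\tau)$ is positive, so a node of the target type always exists.

*(a)* The case $t=T$ is immediate. For $t<T$, the recursion for $z_t$ can be written as

$$z_t=\frac{\Sigma_{t+1}-z_{t+1}}{n-1}.$$

If $\tau=\mathrm{bg}$, the two values in (2) are $z_{t+1}$ and $z_t$, and their maximum is $z_t$. Otherwise $g_t(y)=v_t(u,\tau)\ge c_t/2\ge z_t\ge z_{t+1}$. The second value in (2) is then at most $z_t$, and the maximum is $g_t(y)$. The range follows from $g_t(y)\le\frac32c_t\le1$ and $\Sigma_{t+1}\ge2B\gamma c_t\ge\frac32c_t$.

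*(b)* For odd $i$,

$$D(u,i)=\frac1{4k}-\frac{1+e_{u+1}}{12k}\ge\frac1{8k}.$$

For even $i$,

$$D(u,i)=-\frac u{4k}-\frac{1+e_0}{12k}\in\Big[-\frac12,\,0\Big).$$

In particular, (3) is well defined.

*(c)* The case $u=k$ is trivial. For $u<k$, we use the two bounds above, $m_0=1$, and the fact that the central binomial coefficient is the largest:

$$\frac{\sum_{i\text{ odd}}p_u(i)}{p_u(0)}\le4k\sum_{i\in\mathbb Z\text{ odd}}\frac1{10ki^2}=\frac{\pi^2}{10}<1.\qquad\blacksquare$$

**Proof of Lemma 2.** There are $n$ nodes, $4(k+1)n$ labels, and $O(k)\cdot k^4$ memories. This gives $O(k^{16})$ states. The state $s_{t+1}$ is a function of $(s_t,a_t,y_{t+1})$, so it suffices to study the law of $y_{t+1}$.

Condition on all the hidden indices, on $y_1,\dots,y_{t-1}$, and on $\tau_t$. The types of layer $t+1$ are still uniformly arranged. By symmetry among the nodes of that layer, the pointer $b_t$ is uniform on $[n]$ and independent of the target type. Given the pointer and the target type, the types of the other $n-1$ nodes are uniformly arranged. Hence

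$$\Pr\big(\tau_{t+1}=\tau'\mid y_1,\dots,y_t,\ (i_\ell)_\ell\big)=\begin{cases}\kappa(\tau')&\text{if }a_t=b_t,\\[4pt]\dfrac{N_m(\tau')-\kappa(\tau')}{n-1}&\text{if }a_t\ne b_t.\end{cases}\tag{6}$$

Here $m$ is the hidden parameter of the stage that contains layer $t+1$. The distribution $\kappa$ depends only on $t$, $\tau_t$, and the levels of layers $t$ and $t+1$.

Now let $t$ lie in stage $\ell$, which begins at $t_0$ and has level $u$. Given $u$, the index $i_\ell$ is independent of the labels seen in earlier stages. Pointers are uniform and contribute only constant factors to the likelihood. Bayes' rule therefore gives

$$\Pr(i_\ell=i\mid y_1,\dots,y_t)\ \propto\ p_u(i)\,\Lambda(m_i),\tag{7}$$

where $\Lambda(m)$ is the product of the factors (6) for the observed types $\tau_{t_0},\dots,\tau_t$. The factor of layer $1$ is $1$. Each factor is affine in $m$, so $\Lambda$ is a polynomial of degree at most $k$.

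The factor of layer $t_0$ is determined by $u$ and the first item of the memory. Within a stage, $\kappa$ is the point mass at the current type. Each later factor is therefore constant in $m$ or proportional to one of

$$m,\qquad m-1,\qquad 2(B-m),\qquad 2(B-m)-1.$$

The four counters record how often each of these occurs. Thus (7) is a function of $(t,s_t)$.

If $t$ does not end a stage, we obtain the law of $y_{t+1}$ by averaging (6) over (7) and appending a uniform pointer. If $t$ ends a stage, we draw $i_\ell$ from (7), set $u'=U(u,i_\ell)$, draw $i_{\ell+1}\sim p_{u'}$, apply (6), and append a uniform pointer. In both cases the law depends only on $(t,s_t,a_t)$. $\blacksquare$

**Proof of Lemma 3.** At terminal states the claim holds by definition. By Lemma 1(a) and backward induction, it remains to show that every non-terminal state satisfies

$$\mathbb E\big[v_{t+1}(u',\tau_{t+1})\mid s_t,\ a_t=a\big]=q_t(y_t,a),\tag{8}$$

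where $u'$ is the level of layer $t+1$. By Lemma 2, we can compute this expectation in a random labeling, given any history of positive probability that leads to $s_t$.

Condition on the hidden indices as well, and let

$$G=\sum_{\tau'}\kappa(\tau')\,v_{t+1}(u',\tau').$$

By (1) and (6), the expected next value is $G$ if $a=b_t$, and $(\Sigma_{t+1}-G)/(n-1)$ otherwise. Comparing with (2), we see that (8) follows if $G$ has conditional mean $g_t(y_t)$ given the history.

In three cases, $G=g_t(y_t)$ holds identically:

- If $\tau_t=\mathrm{bg}$, then $G=z_{t+1}$.
- If $\tau_t\ne\mathrm{bg}$ and $t$ does not end a stage, the target has the same type and the same value.
- If $\tau_t\in\{\mathrm{mid},\mathrm{lo}\}$ and $t$ ends a stage, equality follows from (4).

In the remaining case, $t$ ends a stage $\ell$ of level $u$ and $\tau_t=\mathrm{hi}$. The state is not exceptional, so $u<k$ and

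$$G=g_t(y_t)+c_t\,D(u,i_\ell).$$

For the same reason, some type seen in this stage was not hi. The stage therefore has two consecutive layers with $\tau_{t'-1}\ne\mathrm{hi}$ and $\tau_{t'}=\mathrm{hi}$. That step has $\kappa(\mathrm{hi})=0$, so it did not follow the pointer, and its factor in (6) is $m/(n-1)$. Hence

$$\Lambda(m)=m\,R(m)\qquad\text{with }\deg R\le k-1.$$

By (3), (7), and Lemma 1(b), the conditional mean of $D(u,i_\ell)$ is proportional to

$$\sum_{i=-k}^k\binom{2k}{k+i}\frac{m_i\,R(m_i)\,D(u,i)}{m_i\,|D(u,i)|}=-\sum_{i=-k}^k(-1)^i\binom{2k}{k+i}R(1+10ki^2).$$

Up to sign, this is the finite difference of order $2k$ of a polynomial in $i$ of degree at most $2k-2$. It is therefore zero, which proves (8).

Finally, every initial state has level $0$ and type hi, so $V^*=\frac23(1+e_0)>\frac23$. $\blacksquare$

**Proof of Lemma 4.** A stage has level $k$ only if the previous $k$ hidden indices were all odd. By Lemma 1(c), this has probability at most $2^{-k}$. The expected number of labelings that ever reach level $k$ is thus at most $dJ2^{-k}=J$.

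Now fix a stage and a sequence $\boldsymbol\sigma\in[n]^k$ of nodes, one for each of its layers. Given the hidden indices, the types of these nodes are independent. Outside layer $1$, each is hi with probability at most $B/n\le1/4$. A labeling therefore makes them all hi with probability at most $4^{-(k-1)}\le1/d$.

Let $X_{\boldsymbol\sigma}$ count the labelings that do so. By independence,

$$\mathbb E\,e^{X_{\boldsymbol\sigma}}\le\big(1+(e-1)/d\big)^d\le e^2.$$

Jensen's inequality gives

$$\mathbb E\max_{\boldsymbol\sigma}X_{\boldsymbol\sigma}\le\ln\sum_{\boldsymbol\sigma}\mathbb E\,e^{X_{\boldsymbol\sigma}}\le k\ln n+2.$$

This bound holds however the actions are chosen. Summing over the $J$ stages and adding the first estimate proves the claim. $\blacksquare$

### Proofs of Section 4.1

**Proof of Theorem 1.** We begin with the $n$-action universes of §5.4. Append to the $K$ training episodes one more episode, in which the output policy is run in a new environment. Let $\mathbb P_j$ be the law of the transcript of all $K+1$ episodes in $\mathbb U_j$. The expected value of the output is at most $\mathbb P_j(\text{some episode reaches }\mathbf{win})$.

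*A reference experiment.* Let $\mathbb P_0$ be the law of the transcript when the same learner faces the following process. Each episode draws $d$ new independent random labelings. At node $\sigma$ of layer $t$, the process displays $t$, $\sigma$, an independent uniform name in $[S_0]$, and the $d$ labels of that node. After layer $T$ it always moves to **lose**.

For each $j$, we can compute a sequence of states $s_t$ from the actions and the $j$-th labels of a transcript. Let $E_j$ be the event that one of these states is exceptional in some episode. Applying Lemma 4 to each episode, conditionally on the earlier ones, gives

$$\sum_{j=1}^d\mathbb P_0(E_j)\le(K+1)\,J(k\ln n+3).\tag{9}$$

*Comparing the laws.* Take a transcript $\theta\notin E_j$ with $\mathbb P_0(\theta)>0$. Its probability under $\mathbb P_0$ is a product of three kinds of factors:

- the learner's probabilities of choosing its actions;
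- a factor $1/S_0$ for each name;
- for each episode and each feature, the probability that a random labeling shows the recorded labels along the recorded actions.

The same factors appear under $\mathbb P_j$. The names are independent and uniform, because each injection is evaluated only once. The features other than $j$ come from independent random labelings. Feature $j$ follows the kernels $P_t$ up to layer $T$, since it meets no exceptional state. By Lemma 2, the product of those kernels and the initial law is the corresponding probability under a random labeling.

The only additional factors are the probabilities of moving to **lose** after layer $T$. Each is at least $1-2/d$, because

$$q_T\le\tfrac32c_T=\gamma^{J-1}\le2e^{-k}\le2/d.$$

Thus $\mathbb P_j(\theta)\ge(1-2/d)^{K+1}\,\mathbb P_0(\theta)$. No such transcript contains **win**, so summing over them gives

$$\mathbb P_j(\text{some episode reaches }\mathbf{win})\le\frac{2(K+1)}d+\mathbb P_0(E_j).$$

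Set $H=(T+1)\log_2n=O(k^3\log k)$. Averaging over $j$ and using (9), we obtain

$$\frac1d\sum_{j=1}^d\mathbb E_j\big[V^{\widehat\pi}_{\mathcal M}\big]\le\frac{(K+1)(T\ln n+3J+2)}d\le\frac{(K+1)H}d.\tag{10}$$

The last step uses $\ln n\le0.7\log_2n$ and $3J+2\le0.3\,T\log_2n$. The latter holds because $T\ge2J$ and $\log_2n\ge14$.

*Two actions.* Replace every step with $\log_2n$ steps in which the agent writes its action one bit at a time. The state also records the bits written so far, and the original reward and transition occur with the last bit. Extend each $f_j$ by maximizing over the completions of the written prefix.

The extended $f_j$ is the optimal value function of the extended environments of $\mathbb U_j$. The horizon is $H$, and each step has at most $S=nS_0=O(k^{21})$ reachable states. On their reachable states, all the environments are isomorphic to the extended core MDP, whose optimal value exceeds $2/3$ by Lemma 3.

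No information arrives while an action is being written. A learner for the extended problem therefore yields a learner for the original problem with the same value, and (10) applies to it. Some $j$ attains at most the average in (10). $\blacksquare$

### Proofs of Section 4.2

**Proof of Theorem 2.** Define

$$\mathcal E_{\mathcal M}(f;x,a)=\mathbb E_{x'\sim P_{\mathcal M}(\cdot\mid x,a)}\Delta(f;x,a,x'),\qquad I(f)=\mathbb E_{\mathcal M,\,x_1}\max_af(x_1,a).$$

We have $|\Delta|\le2$, and hence $|\mathcal E_{\mathcal M}|\le2$. By Assumption 1, $\mathcal E_{\mathcal M}(f^*;\cdot)$ vanishes on reachable states and $I(f^*)=\mathbb E_{\mathcal M}V^*_{\mathcal M}$. Below, $\mathbb E_{\mathcal M}$ is over an independent draw from $\mathbb U$. Sums over $(x,a)$ range over the at most $SA$ reachable pairs of $\mathcal M$ at step $h$.

*Concentration.* Given the environment, the two episodes of round $i$ are independent, and $\pi_i$ is deterministic. The mean of $W_{i,h}(f)$ given the past is therefore

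$$L_{i,h}(f)=\mathbb E_{\mathcal M}\sum_{x,a}\rho_h^{\mathcal M,\pi_i}(x,a)^2\,\mathcal E_{\mathcal M}(f;x,a)^2.$$

Since $|W_{i,h}(f)|\le4$, the Azuma–Hoeffding inequality and a union bound give the following. With probability at least $1-\delta$, for all $i$, $h$, and $f$,

$$\Big|\sum_{i'<i}\big(W_{i',h}(f)-L_{i',h}(f)\big)\Big|\le\beta,\qquad|\widehat I(f)-I(f)|\le\sqrt{\iota/(2K)}.$$

We work on this event. Because $L_{i,h}(f^*)=0$, the function $f^*$ qualifies in every round. It follows that

$$I(f^*)\le I(f_i)+\sqrt{2\iota/K},\qquad\sum_{i'<i}L_{i',h}(f_i)\le2\beta.\tag{11}$$

*Error decomposition.* Since $\pi_i$ is greedy for $f_i$, the residuals telescope along an episode:

$$I(f_i)-\mathbb E_{\mathcal M}V^{\pi_i}_{\mathcal M}=\sum_{h=1}^H\mathbb E_{\mathcal M}\sum_{x,a}\rho^{\mathcal M,\pi_i}_h(x,a)\,\mathcal E_{\mathcal M}(f_i;x,a).\tag{12}$$

Fix $h$. Abbreviate $\rho_i=\rho_h^{\mathcal M,\pi_i}(x,a)$ and $\mathcal E_i=\mathcal E_{\mathcal M}(f_i;x,a)$, and let $w_i=1+\sum_{i'<i}\rho_{i'}^2$. The Cauchy–Schwarz inequality gives

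$$\sum_{i=1}^K\mathbb E_{\mathcal M}\sum_{x,a}\rho_i|\mathcal E_i|\le\Big(\mathbb E_{\mathcal M}\sum_{x,a}\sum_{i=1}^K\frac{\rho_i^2}{w_i}\Big)^{1/2}\Big(\sum_{i=1}^K\mathbb E_{\mathcal M}\sum_{x,a}w_i\,\mathcal E_i^2\Big)^{1/2}.$$

For the first factor, we use $\xi\le2\ln(1+\xi)$ on $[0,1]$ to get

$$\sum_{i=1}^K\frac{\rho_i^2}{w_i}\le2\sum_{i=1}^K\ln\frac{w_{i+1}}{w_i}\le2\ln(1+K).$$

For the second factor, (11) gives $\mathbb E_{\mathcal M}\sum_{x,a}w_i\,\mathcal E_i^2\le4SA+2\beta$ for every $i$.

Combining these bounds with (11) and (12), the output satisfies

$$\mathbb E_{\mathcal M}\big[V^*_{\mathcal M}-V^{\widehat\pi}_{\mathcal M}\big]\le H\sqrt{\frac{2SA\ln(1+K)\,\big(4SA+2\sqrt{32K\iota}\big)}{K}}+\sqrt{\frac{2\iota}K}.$$

The right-hand side is at most $\epsilon$ for $K=\widetilde O(H^4S^2A^2\log(|\mathcal F|/\delta)/\epsilon^4)$. $\blacksquare$

### Proofs of Section 4.3

**Proof of Theorem 3.** Consider the two-action universes of Theorem 1. For $j\in[d]$ and a list of $d^2$ environments from the support of $\mathbb U_j$, we define one MDP. It draws an index uniformly from $[d^2]$ at the start of each episode and runs the corresponding environment. The index is appended to every state. The family consists of all such MDPs, and the functions of $\mathcal F$ ignore the index.

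The index does not change during an episode, so $Q^*=f_j$ at every state and $V^*>2/3$. Under any policy, each index has probability $d^{-2}$. It has at most $2S$ reachable state-action pairs per step, so

$$C_{\rm cov}\le d^2\cdot2S\cdot d^{-2}=2S=O(k^{21}).$$

The bound on the learner's value is trivial if $K+1>d$, so assume $K+1\le d$. Draw $j$ uniformly, and draw the entries of the list independently from $\mathbb U_j$. As before, append one episode in which the output policy is run.

Until an index repeats, each episode takes place in a new environment drawn independently from $\mathbb U_j$. We can therefore couple this experiment with the one-visit experiment, in which the learner generates the indices by itself, so that the two agree unless an index repeats. A repetition has probability at most $(K+1)^2/(2d^2)$. By (10), the expected value of the output, averaged over $j$ and the list, is at most

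$$\frac{(K+1)H}d+\frac{(K+1)^2}{2d^2}\le\frac{2(K+1)H}d.$$

Some member of the family attains at most this average.

Finally, $C_{\rm cov}$, $H$, $A$, and $\log|\mathcal F|$ are all polynomial in $k$, while a $1/2$-optimal policy has value above $1/6$. Finding such a policy with constant probability on every member of the family thus takes $\Omega(2^k/H)$ episodes, which exceeds every polynomial in these parameters. $\blacksquare$
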